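\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ao}{\alpha_{\rm opt}}
\newcommand{\bmin}{\beta_{\min}}
\newcommand{\bmax}{\beta_{\max}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A short proof and a correction of the optimal parameter theorem for the two-step scale-splitting method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
The two-step scale-splitting (TSCSP) iteration of Salkuyeh (arXiv:1705.02468) solves complex symmetric systems $(W+iT)z=b$. For real symmetric positive definite $W$ and $T$, we obtain its unconditional convergence, all its optimal parameters and its optimal convergence factor from one identity for the spectral radius. The proof of the identity uses no derivatives, graphs or case distinctions. When $W^{-1}T$ has eigenvalues on both sides of $1$, the rule for the optimal parameters printed in that paper can fail. We prove the correct rule, determine exactly when the printed one is valid, and give a counterexample of order three.

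\section{Introduction}\label{SEC1}

Let $W,T\in\mathbb{R}^{n\times n}$ be symmetric positive definite, and let $b\in\mathbb{C}^n$. This note concerns the iterative solution of
\begin{equation}\label{sys}
Az=(W+iT)z=b,\qquad i=\sqrt{-1}.
\end{equation}
Such systems arise, for instance, in structural dynamics and in the time integration of parabolic equations; see \cite{MHSS}.

Many splitting methods are available for \eqref{sys}. The HSS method of Bai, Golub and Ng \cite{HSS} was adapted to it by Bai, Benzi and Chen, who introduced the MHSS and PMHSS methods \cite{MHSS,PMHSS}. Hezari, Salkuyeh and Edalatpour \cite{SCSP} scaled the system by $\alpha-i$ before splitting it, which gives the SCSP method. Salkuyeh \cite{TSCSP} alternated the scalings $\alpha-i$ and $1-\alpha i$ to obtain the TSCSP method. Zheng, Huang and Peng \cite{DSS} studied the same iteration under the name double-step scale splitting.

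Theorem 1 of \cite{TSCSP} says that TSCSP converges for all $\alpha>0$. The main result, Theorem 2, gives the values of $\alpha$ that minimize the spectral radius of the iteration matrix. Its proof differentiates each eigenvalue twice in $\alpha$, reads from a figure that the minimum is at a crossing of two curves, and solves for the crossing. One position of the spectrum is treated, and the others are said to be similar. The two-parameter sequel \cite{TTSCSP}, which minimizes an upper bound, also argues from a figure.

A shorter route is to substitute $t=\alpha+1/\alpha$ and $\beta=\mu+1/\mu$, where $\mu$ runs over the eigenvalues of $W^{-1}T$. This leads to minimizing $\max_\beta|t-\beta|/(t+\beta)$, the classical one-parameter problem of the ADI and HSS methods \cite[Chapter 7]{Varga}, \cite{HSS}. The usual solution reduces the maximum to the two extreme values of $\beta$, locates the minimizer between them, argues that the two terms must balance, and solves the resulting equation; see, e.g., \cite[Corollary 2]{GADI}. The substitution is not ours. Both quantities occur, at separate steps, in \cite{TSCSP}. As we recall it, \cite{DSS} already expresses two reciprocal optimal parameters through the extreme values of $\mu+1/\mu$. We did not have the text of \cite{DSS} at hand for a line-by-line comparison, and we claim no priority for the correct optimal values.

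Here we keep the substitution and dispense with the minimax argument. The elementary symmetry $\varphi(1/x)=-\varphi(x)$ of $\varphi(x)=(x-1)/(x+1)$, familiar from ADI theory, removes the absolute values. The spectral radius then becomes a single value of the increasing function $\varphi$, for every $\alpha>0$ and every position of the spectrum. Convergence, the full set of minimizers and the minimum can all be read from this value. No result of the cited papers is used in the proofs.

Part (b) of \cite[Theorem 2]{TSCSP} is false as printed in the arXiv version, because it can select a wrong eigenvalue. We prove the theorem with the same hypotheses and the same formulas, and with this selection corrected. Our statement contains every instance in which the printed one is true.

We write $\rho(\cdot)$ for the spectral radius and $\sigma(\cdot)$ for the spectrum. For $x>0$ we put
\[
J(x)=x+\frac1x,\qquad \varphi(x)=\frac{x-1}{x+1}=1-\frac{2}{x+1}.
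\]
Thus $J\ge2$, $\varphi<1$, and $\varphi$ is strictly increasing.

Section \ref{SEC2} recalls the method and computes the eigenvalues of its iteration matrix. Section \ref{SEC3} contains the theorems, Section \ref{SEC4} gives two examples, and Section \ref{SEC5} concludes.

\section{The TSCSP iteration method}\label{SEC2}

The method rests on the splittings
\[
(\alpha-i)A=(\alpha W+T)-i(W-\alpha T),\qquad
(1-\alpha i)A=(W+\alpha T)-i(\alpha W-T).
\]

\noindent{\bf The TSCSP iteration method} \cite{TSCSP}: Fix $\alpha>0$ and $z^{(0)}\in\mathbb{C}^n$. For $k=0,1,2,\ldots$, solve
\[
\begin{cases}
(\alpha W+T)z^{(k+\frac12)}=i(W-\alpha T)z^{(k)}+(\alpha-i)b,\\
(W+\alpha T)z^{(k+1)}=i(\alpha W-T)z^{(k+\frac12)}+(1-\alpha i)b.
\end{cases}
\]

The matrix $A$ is nonsingular, since its Hermitian part $W$ is positive definite. The solution $A^{-1}b$ is fixed by both half-steps, so a full step multiplies the error by
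\[
\G_\alpha=(W+\alpha T)^{-1}(T-\alpha W)(\alpha W+T)^{-1}(W-\alpha T).
\]

Let $0<\mu_1\le\cdots\le\mu_n$ be the eigenvalues of the symmetric positive definite matrix $S=W^{-1/2}TW^{-1/2}$. Applying $W^{-1/2}$ to an eigenbasis of $S$ gives a basis $v_1,\ldots,v_n$ with $Tv_j=\mu_jWv_j$. Every combination $pW+qT$ maps $v_j$ to $(p+q\mu_j)Wv_j$. Since
\[
(\mu\pm\alpha)(1\pm\alpha\mu)=\alpha\mu\,\bigl(J(\alpha)\pm J(\mu)\bigr),
\]
we obtain, with $t=J(\alpha)$ and $\beta_j=J(\mu_j)$,
\begin{equation}\label{eig}
\G_\alpha v_j
=\frac{(\mu_j-\alpha)(1-\alpha\mu_j)}{(\mu_j+\alpha)(1+\alpha\mu_j)}\,v_j
=\frac{t-\beta_j}{t+\beta_j}\,v_j
=\varphi\Bigl(\frac{t}{\beta_j}\Bigr)v_j .
\end{equation}

\section{Convergence of the TSCSP iteration method}\label{SEC3}

Let $\bmin$ and $\bmax$ be the smallest and the largest of the $\beta_j$, and set
\begin{equation}\label{eta}
\eta=\sqrt{\bmin\bmax},\qquad \kappa=\frac{\bmax}{\bmin}.
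\end{equation}
These numbers do not depend on $\alpha$. The first theorem gives the identity from which the rest follows.

\begin{thm}\label{Thm1}
Let $W,T\in\mathbb{R}^{n\times n}$ be symmetric positive definite. For every $\alpha>0$, with $t=\alpha+1/\alpha$,
\begin{equation}\label{main}
\rho(\G_\alpha)=\varphi\Bigl(\sqrt{\kappa}\,\max\Bigl\{\frac{t}{\eta},\frac{\eta}{t}\Bigr\}\Bigr)<1 .
\end{equation}
In particular, the TSCSP iteration converges from every initial vector.
\end{thm}

\begin{proof}
As $-\varphi(x)=\varphi(1/x)$ and $\varphi$ is increasing, \eqref{eig} gives
\[
\rho(\G_\alpha)
=\max_j\,\max\Bigl\{\varphi\Bigl(\frac{t}{\beta_j}\Bigr),\varphi\Bigl(\frac{\beta_j}{t}\Bigr)\Bigr\}
=\varphi\Bigl(\max\Bigl\{\frac{t}{\bmin},\frac{\bmax}{t}\Bigr\}\Bigr)<1 .
\]
Now insert $\bmin=\eta/\sqrt\kappa$ and $\bmax=\eta\sqrt\kappa$.
\end{proof}

We next read off the optimal parameters, in the notation of \cite{TSCSP}.

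\begin{thm}\label{Thm2}
Let $W,T\in\mathbb{R}^{n\times n}$ be symmetric positive definite. Let $\gamma,\delta\in\sigma(S)$ be a minimizer and a maximizer of $J$ on $\sigma(S)$, in either order. Then the minimizers of $\rho(\G_\alpha)$ over $\alpha>0$ are exactly
\[
\ao^{\pm}=\frac12\Bigl(\eta\pm\sqrt{\eta^2-4}\Bigr),
\qquad\text{where}\qquad
\eta=\sqrt{\frac{(1+\gamma^2)(1+\delta^2)}{\gamma\delta}},
\]
and
\[
\rho\bigl(\G_{\ao^\pm}\bigr)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}
=\left|\frac{\delta^2-\eta\delta+1}{\delta^2+\eta\delta+1}\right| .
\]
\end{thm}

\begin{proof}
This $\eta$ is $\sqrt{J(\gamma)J(\delta)}$, the number in \eqref{eta}. The maximum in \eqref{main} is at least $1$, with equality only for $t=\eta$. Hence $\rho(\G_\alpha)\ge\varphi(\sqrt\kappa)$, with equality if and only if $\alpha+1/\alpha=\eta$. Since $\eta\ge2$, the solutions $\ao^\pm$ of this equation are real and positive. The last expression in the theorem equals $|\varphi(J(\delta)/\eta)|=|\varphi(\kappa^{\pm1/2})|=\varphi(\sqrt\kappa)$.
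\end{proof}

This settles the optimization. To compare the result with \cite{TSCSP}, we locate $\gamma$ and $\delta$ in the ordered spectrum. The identity
\[
J(y)-J(x)=\frac{(y-x)(xy-1)}{xy}
\]
shows that $J$ decreases on $(0,1]$ and increases on $[1,\infty)$, and that
\begin{equation}\label{sign}
J(y)-J(x)\ \text{ has the sign of }\ xy-1\qquad\text{when } 0<x\le1\le y .
\end{equation}
Theorem \ref{Thm2} therefore applies with the following choices.
\begin{itemize}
\item[(a)] If $\mu_n\le1$ or $\mu_1\ge1$, take $\gamma=\mu_1$ and $\delta=\mu_n$.
\item[(b)] If $\mu_k\le1\le\mu_{k+1}$ for some $k$, then $\bmin=\min\{\beta_k,\beta_{k+1}\}$ and $\bmax=\max\{\beta_1,\beta_n\}$. Take
\[
\gamma=\begin{cases}\mu_k,&\mu_k\mu_{k+1}\ge1,\\ \mu_{k+1},&\mu_k\mu_{k+1}<1,\end{cases}
\qquad
\delta=\begin{cases}\mu_n,&\mu_1\mu_n\ge1,\\ \mu_1,&\mu_1\mu_n<1.\end{cases}
\]
\end{itemize}
Choice (a) is that of \cite[Theorem 2(a)]{TSCSP}, which is thus proved as stated. In case (b), that paper prescribes
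\begin{equation}\label{printed}
(\gamma,\delta)=\begin{cases}(\mu_{k+1},\mu_n),&\mu_1\mu_n\ge1,\\ (\mu_1,\mu_k),&\mu_1\mu_n<1,\end{cases}
\end{equation}
without testing the product $\mu_k\mu_{k+1}$. The exact range of validity of this rule is as follows.

\begin{prop}\label{Prop1}
Let $W,T\in\mathbb{R}^{n\times n}$ be symmetric positive definite, and let $\mu_k\le1\le\mu_{k+1}$. If
\begin{equation}\label{cond}
\mu_k\mu_{k+1}\le1\le\mu_1\mu_n\qquad\text{or}\qquad \mu_1\mu_n<1\le\mu_k\mu_{k+1},
\end{equation}
then all the formulas of Theorem \ref{Thm2} hold for the pair \eqref{printed}. Otherwise, neither of the two parameters computed from this pair is optimal.
\end{prop}

\begin{proof}
By \eqref{sign}, one member of the pair ($\mu_n$ in the first line of \eqref{printed}, $\mu_1$ in the second) maximizes $J$ on $\sigma(S)$, and the other member minimizes $J$ if and only if \eqref{cond} holds. In that case Theorem \ref{Thm2} applies. Otherwise both computed parameters satisfy $J(\alpha)=\sqrt{J(\gamma)J(\delta)}>\sqrt{\bmin\bmax}$, so they are not minimizers.
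\end{proof}

\section{Numerical examples}\label{SEC4}

Both examples can be checked by hand. The first shows that the correction is needed.

\begin{example}
Let $W=I$ and $T=\diag(2/5,\,1/2,\,3)$. Then $k=2$ and $\mu_1\mu_3=6/5$, so \eqref{printed} gives $\gamma=\delta=3$. It predicts the optimal parameters $3$ and $1/3$, with spectral radius $0$. Direct substitution in the definition of $\G_\alpha$ gives, however,
\[
\G_3=\G_{1/3}=\diag\Bigl(\frac{13}{187},\,\frac17,\,0\Bigr),\qquad
\G_{5/2}=\diag\Bigl(0,\,\frac{2}{27},\,-\frac{13}{187}\Bigr).
\]
Thus $\rho(\G_3)=1/7>2/27=\rho(\G_{5/2})$, and both predictions fail. The correct pair is $\gamma=1/2$, $\delta=3$. It gives $\eta=5/\sqrt3$, $\kappa=4/3$ and
\[
\ao^\pm=\frac{5\pm\sqrt{13}}{2\sqrt3},\qquad
\rho\bigl(\G_{\ao^\pm}\bigr)=7-4\sqrt3\approx0.072 .
\]
\end{example}

\begin{example}[See \cite{MHSS} and Example 1 of \cite{TSCSP}]
Let $K$ be the five-point matrix of the negative Dirichlet Laplacian on the unit square, with mesh size $h$, and put
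\[
W=K+\frac{3-\sqrt3}{h}I,\qquad T=K+\frac{3+\sqrt3}{h}I .
\]
The eigenvalues of $S$ are $(s+3+\sqrt3)/(s+3-\sqrt3)>1$ with $s\in\sigma(hK)$, so case (a) applies. The extreme values of $s$ are $8h^{-1}\sin^2(\pi h/2)$ and $8h^{-1}\cos^2(\pi h/2)$. As $h\to0$ they tend to $0$ and $\infty$. Hence $\mu_1\to1$ and $\mu_n\to2+\sqrt3$, so that $\bmin\to2$ and $\bmax\to4$. By Theorem \ref{Thm2},
\[
\ao^\pm\to\sqrt2\pm1,\qquad \rho\bigl(\G_{\ao^\pm}\bigr)\to3-2\sqrt2\approx0.172 .
\]
The limit $\sqrt2-1\approx0.41$ may be compared with the value $0.46$ found experimentally in \cite{TSCSP} on finite meshes.
\end{example}

\section{Conclusion}\label{SEC5}

For symmetric positive definite $W$ and $T$, identity \eqref{main} splits the argument of $\varphi$ into a factor $\sqrt\kappa$, fixed by the problem, and a factor at least $1$, determined by the parameter. The TSCSP method converges because $\varphi<1$, and a parameter is optimal exactly when the second factor equals $1$. The formulas of \cite{TSCSP} hold for every position of the spectrum once $\gamma$ and $\delta$ are chosen to minimize and maximize $\mu+1/\mu$.

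\begin{thebibliography}{9}

\bibitem{MHSS} Z.-Z. Bai, M. Benzi, F. Chen, Modified HSS iteration methods for a class of complex symmetric linear systems, Computing 87 (2010) 93--111.

\bibitem{PMHSS} Z.-Z. Bai, M. Benzi, F. Chen, On preconditioned MHSS iteration methods for complex symmetric linear systems, Numer. Algorithms 56 (2011) 297--317.

\bibitem{HSS} Z.-Z. Bai, G.H. Golub, M.K. Ng, Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems, SIAM J. Matrix Anal. Appl. 24 (2003) 603--626.

\bibitem{SCSP} D. Hezari, D.K. Salkuyeh, V. Edalatpour, A new iterative method for solving a class of complex symmetric system of linear equations, Numer. Algorithms 73 (2016) 927--955.

\bibitem{TSCSP} D.K. Salkuyeh, Two-step scale-splitting method for solving complex symmetric system of linear equations, arXiv:1705.02468 (2017).

\bibitem{TTSCSP} D.K. Salkuyeh, T.S. Siahkolaei, Two-parameter TSCSP method for solving complex symmetric system of linear equations, arXiv:1705.02464 (2017).

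\bibitem{Varga} R.S. Varga, Matrix Iterative Analysis, Prentice-Hall, Englewood Cliffs, NJ, 1962.

\bibitem{GADI} J. Zhang, W. Xun, A general alternating direction implicit iteration method for solving complex symmetric linear systems, arXiv:2404.12160 (2024).

\bibitem{DSS} Z. Zheng, F.-L. Huang, Y.-C. Peng, Double-step scale splitting iteration method for a class of complex symmetric linear systems, Appl. Math. Lett. 73 (2017) 91--97.

\end{thebibliography}
\end{document}
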